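\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Vaccine effects when infections are hidden:\\ identification under pairwise transmission in clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Vaccine trials usually record illness or a test result rather than infection, so a vaccine that prevents infection can resemble one that only suppresses symptoms. We give two designs that identify susceptibility, infectiousness, and contagion effects although no infection is observed with certainty. Both assume unconfounded treatment and independent competing risks of infection. Both allow silent infections to transmit and the vaccine to alter symptoms.

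In the first design, each member of a cluster of size $n\ge2$ gives one binary report with unknown, treatment-dependent sensitivity and specificity. Suppose that members are exchangeable given treatment, that reporting and infectiousness are positively associated, and that $n+3$ sites differing only in their unknown community risk satisfy an observable rank condition. Then the error rates, community risks, transmission probabilities, and final exposure-controlled effects are identified. Over compact model classes they are estimable at the parametric rate if reported infections are strictly more infectious than unreported ones.

In the second design, symptom onset times are recorded at a single site. Under a latent period, regularity conditions, and a completeness condition, clusters of three or more identify the probability and timing of symptoms and the risk of infection over a stated horizon. The time-dependent effects follow under a further conditional independence assumption, or if pairs and triples with common transmission laws are both enrolled. An example shows that, in this design, clusters of size at most two do not suffice.
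\end{abstract}

\section{Introduction}

A vaccine may prevent infection, prevent illness after infection, or reduce transmission from those it fails to protect \citep{halloran1997,halloran2010}. These actions have different consequences for a population, but a trial with a disease endpoint measures the first two only in combination. The usual remedy is to test participants who have no symptoms \citep{kahn2019}, and the tests themselves make errors.

Causal inference for contagious outcomes has largely taken infection to be observed. \citet{vanderweele2012} and \citet{ogburn2017} defined contagion and infectiousness effects for partnerships, and \citet{cai2021a} identified them when either partner can infect the other. \citet{cai2021b} extended identification to clusters of any size and connected it to the pairwise hazard models of \citet{kenah2013,kenah2015}. Their exposure-controlled effects are identified from the exact infection times of all members. They name this requirement as the first limitation of their approach, and suggest that trials with fully specified allocations might reveal such effects from binary outcomes.

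Statistical models of household transmission handle hidden infections by adding structure. Final size models \citep{longini1982,ball1986} have been fitted with parametric terms for asymptomatic infection and misreporting \citep{fraser2011}. Bayesian methods impute undetected infections under parametric natural histories \citep{yang2009,douwes2026}. Applications of pairwise survival analysis fix the incubation period, and their estimates of infectiousness can be sensitive to the assumed natural history \citep{sharker2019}. \citet{hoffmann2019} recover transmission probabilities from noisy infection times, but they assume that the noise distribution is known and that infection status is correct. To our knowledge, it has not been shown that the causal effects are identified when the measurement process and the distribution of infectiousness are both unknown.

The closest identification results concern people who do not interact. \citet{hui1980} recover error rates from two conditionally independent tests applied in two populations. \citet{trangucci2022} use several trial sites to identify post-infection vaccine effects under misclassification. Rank and completeness arguments for latent variables go back to \citet{kotlarski1967} and were developed by \citet{hu2008} and \citet{allman2009}. We borrow these ideas, but the results do not apply directly. Each person here is measured once, members infect one another, and a person's symptoms may be informative about whom they infect.

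In this paper we show that contagion can replace the missing reference test. Two observations make this possible. First, reports within a cluster are independent when nobody is infected and when everybody is, and under positive association they are correlated at every community risk in between. Sites with different risks trace an algebraic curve, and the two points of independence on that curve give the specificity and the sensitivity. Second, the probability of escaping two independent sources of infection is a product. A wrong assumption about the probability or timing of symptoms destroys this product form. The first observation leads to Theorem~\ref{thm:binary}, for binary reports from several sites. The second leads to Theorem~\ref{thm:onset}, for onset times in clusters of three or more at one site.

\section{Setting and notation}

Consider independent clusters of $n$ individuals, all uninfected at time $0$. Let $\X\in\{0,1\}^n$ be the treatment allocation and $\bL$ the measured covariates, including the site. Let $W_i\in(0,\infty]$ be the time of the first infectious contact with $i$ from outside the cluster. Let $\tau_{ji}\in(0,\infty]$ be the time from the infection of $j$ to its first infectious contact with $i$. The infection times solve
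\[
T_i=\min\Big\{W_i,\ \min_{j\ne i}(T_j+\tau_{ji})\Big\}.
\]
Equivalently, $T_i=\min_j(W_j+\xi_{ji})$, where $\xi_{ji}$ is the length of the shortest directed path from $j$ to $i$ and $\xi_{ii}=0$. The \emph{natural history} $\cN_j$ consists of $(\tau_{jk})_{k\ne j}$ and a mark, specified below, that describes how an infection of $j$ would be detected. All these variables are potential variables under an allocation $\x$. We suppress $\x$ and condition on $\bL$ throughout.

\begin{assumption}[Treatment exchangeability and consistency]\label{as:tx}
For each $\x$, the latent variables under $\x$ are independent of $\X$ given $\bL$, and they are the realized ones when $\X=\x$.
\end{assumption}

\begin{assumption}[Independent competing risks]\label{as:ind}
Given $\bL$, the variables $W_1,\dots,W_n,\cN_1,\dots,\cN_n$ are mutually independent.
\end{assumption}

Assumption~\ref{as:tx} holds in a randomized trial. Assumption~\ref{as:ind} rules out unmeasured shared exposure and unmeasured variation in susceptibility, as does the pairwise model of \citet[Assumption 9]{cai2021b}. Unlike that model, it allows dependence within $\cN_j$. A shortest path into $i$ never uses a contact made by $i$, so
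\begin{equation}\label{eq:cavity}
T_i\ \text{is independent of}\ \cN_i .
\end{equation}

Write $S_{0i}(t)=\Pr(W_i>t)$ and $S_{ji}(u)=\Pr(\tau_{ji}>u)$, and let $\bh=(t_j)_{j\ne i}$ be a deterministic history of others' infection times. Define the \emph{natural}, \emph{exposure-controlled}, and \emph{standardized} risks
\begin{align*}
\mu_i(t;\x)&=\Pr(T_i\le t),\\
\mu_i(t;\x,\bh)&=1-S_{0i}(t)\prod_{j\ne i}S_{ji}(t-t_j),\\
\mu_i(t;\x,\x')&=\int\mu_i(t;\x,\bh)\,\dd G^*_{(i)}(\bh\mid\x').
\end{align*}
Here $G^*_{(i)}(\cdot\mid\x')$ is the law of others' infection times under $\x'$ when $i$ cannot transmit. The value $t=\infty$ refers to the probability of ever being infected.

Contrasts in $x_i$, in others' treatments, and in $\bh$ or $\x'$ are the susceptibility, infectiousness, and contagion effects. When all contact intervals are independent, the last two displays are the formulas of \citet[Theorem 3 and Proposition 1]{cai2021b}. Otherwise $\mu_i(t;\x,\bh)$ is still the risk when others' infection times are set to $\bh$, and $\mu_i(t;\x,\x')$ is its average over a history drawn at random.

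A quantity is \emph{identified} if it takes the same value in any two models that satisfy the stated assumptions and give the same law of the observed data.

\section{Identification from binary reports}

\subsection{Assumptions}

Suppose that follow-up continues until transmission has ended. Let $Y_i=\ind{T_i<\infty}$ and $C_{ji}=\ind{\tau_{ji}<\infty}$. We observe only
\[
R_i=Y_iV_i+(1-Y_i)N_i .
\]
The mark $V_i\in\{0,1\}$ is part of $\cN_i$ and indicates whether an infection would be reported. The false positive indicators $N_i$ are independent of each other and of all other variables. The report may be a symptom, a diagnosis, or an imperfect antibody test. Let $s$ index sites, and hold any other cluster-level covariates fixed.

\begin{assumption}[Exchangeable members and site invariance]\label{as:site}
We have $\Pr(W_i=\infty)=b_{x_i}(s)\in(0,1)$ and $\Pr(N_i=1)=\omega_{x_i}$. For $j\notin E$, the law of $(V_j,(C_{jk})_{k\in E})$ depends only on $x_j$ and $(x_k)_{k\in E}$, and not on the site or the labels. Writing
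\[
\pi_{x_j}=\Pr(V_j=1),\qquad q_{x_jx_k}=\Pr(C_{jk}=0),
\]
we have $\pi_x>\omega_x$ and $0<q_{xy}<1$ for $x,y\in\{0,1\}$.
\end{assumption}

Assumption~\ref{as:site} says that sites differ only in community risk. That risk is unknown, and no relation between $b_0(s)$ and $b_1(s)$ is imposed. If the report is confirmed illness, then $\omega_x=0$ and $1-\pi_1/\pi_0$ is the efficacy against illness after infection.

Call an allocation \emph{uniform} if all members have the same treatment. A random vector is \emph{associated} if any two increasing functions of it have nonnegative covariance \citep{esary1967}.

\begin{assumption}[Positive association]\label{as:assoc}
Under each uniform allocation, the vector $(V_j,(C_{jk})_{k\ne j})$ is associated.
\end{assumption}

Assumption~\ref{as:assoc} holds if the components are independent given an unmeasured scalar severity and their probabilities are nondecreasing in it. The law of the severity is unrestricted, and silent infections may be less infectious by any amount.

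\begin{assumption}[Variation in community risk]\label{as:rank}
For each uniform allocation, there are $n+3$ sites at which the distributions of $\sum_iR_i$ are distinct and together span $\mathbb{R}^{n+1}$.
\end{assumption}

Assumption~\ref{as:rank} is a condition on the observed distribution. It asks for five sites with pairs and six with triples.

\begin{lem}[The spanning condition is generic]\label{lem:generic}
Suppose Assumptions~\ref{as:tx}--\ref{as:assoc} hold and each $b_x(s)$ takes at least $n+3$ values. Then Assumption~\ref{as:rank} holds whenever $V_j$ is independent of $(C_{jk})_k$. In general it can fail only on the zero set of a nontrivial polynomial in the $\omega_x$ and the probabilities that define the laws of $(V_j,(C_{jk})_k)$.
\end{lem}

\subsection{Identification of error rates and causal effects}

Fix a uniform allocation and treat its escape probability $b$ as a variable in $[0,1]$. Drop the treatment subscripts, and put $\kappa=\pi-\omega$, $m(b)=\Pr(R_1=1)$, and $\Gamma(b)=\Cov(R_1,R_2)$.

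\begin{lem}[The two points of independence]\label{lem:cov}
Under Assumptions~\ref{as:tx}--\ref{as:assoc}, the polynomial $m$ decreases strictly from $m(0)=\pi$ to $m(1)=\omega$. The polynomial $\Gamma$ vanishes at $0$ and $1$ and is positive on $(0,1)$. Moreover,
\[
\Gamma'(1)<0,\qquad \Gamma'(0)=2\kappa q^{n-2}\Cov(V_2,C_{21}).
\]
\end{lem}

The proof of the main result shows that Assumption~\ref{as:rank} determines the unknown $b(s)$ up to an affine map. Lemma~\ref{lem:cov} then determines the map. No site needs to have a risk near $0$ or $1$.

\begin{thm}[Identification from misclassified binary outcomes]\label{thm:binary}
Let $n\ge2$ and suppose Assumptions~\ref{as:tx}--\ref{as:rank} hold. Suppose that at every site the design includes both uniform allocations and the allocations in which one member's treatment differs from that of all the others. Then the following are identified.
\begin{enumerate}
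\item[(a)] The sensitivities $\pi_x$, the false positive rates $\omega_x$, the community escape probabilities $b_x(s)$, and the natural risks $\mu_i(\infty;\x)$ for all allocations in the design.
\item[(b)] The four probabilities $q_{xy}$, and hence every exposure-controlled risk
\[
\mu_i(\infty;\x,\bh)=1-b_{x_i}(s)\prod_{j:\,t_j<\infty}q_{x_jx_i}.
\]
Under each uniform allocation, the joint law of $(C_{jk})_k$ and the joint law of $(V_j,C_{jk})$ are also identified.
\item[(c)] All standardized risks $\mu_i(\infty;\x,\x')$, provided that $n\le3$, or that each member's contacts are mutually independent, or that the following holds. Every allocation is used at every site, and whenever $n_0+n_1=n-1$ the functions $s\mapsto b_0(s)^{k_0}b_1(s)^{k_1}$, with $0\le k_0\le n_0$ and $0\le k_1\le n_1$, are linearly independent.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:binary} separates the effects of a vaccine on infection, on symptoms, and on transmission. It also gives the infectiousness of the infections that are never reported. The last condition in (c) can be checked once (a) has been applied.

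Assumption~\ref{as:ind} excludes all-or-none protection. The data cannot distinguish a fully immune person from one whose infection would be silent and noninfectious. When true infections follow the independent-contact model of \citet{cai2021b}, however, the immune fraction is identified too.

\begin{cor}[All-or-none protection]\label{cor:aon}
Let $n\ge3$. Suppose each member with treatment $x$ is susceptible with unknown probability $\rho_x>0$, independently of all else, and otherwise cannot be infected. Suppose the remaining variables satisfy Assumptions~\ref{as:tx}--\ref{as:site}, with $V_j$ and the $C_{jk}$ mutually independent. Under Assumption~\ref{as:rank} and the design of Theorem~\ref{thm:binary}, the parameters $\rho_x$, $\pi_x$, $\omega_x$, $b_x(s)$, and $q_{xy}$ are identified.
\end{cor}

\section{Identification from symptom onset times}

\subsection{Assumptions}

We now drop Assumptions~\ref{as:site}--\ref{as:rank} and fix one value of $(\X,\bL)$. Members may have different covariates. The mark in $\cN_i$ is an incubation period $D_i\in[0,\infty]$, where $D_i=\infty$ denotes a silent infection. We observe the onset time $O_i=T_i+D_i$ if $O_i\le t_{\max}$, and there are no false positives. Let $G_i$ be the law of $D_i$ restricted to $[0,\infty)$. Its total mass is the probability of symptoms.

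\begin{assumption}[Latent period and regularity]\label{as:latent}
For a known $\delta>0$, all $\tau_{ji}\ge\delta$. No $\tau_{ji}$ has an atom at a finite time, and $\Pr(\tau_{ji}>t_{\max}\mid D_j)>0$ almost surely. Each $W_i$ has a positive, continuously differentiable density $a_i$ on $[0,t_{\max}]$, and $\Pr(W_i>t_{\max})>0$. Finally, $\Pr(O_i<t_{\max})>0$.
\end{assumption}

The constant $\delta$ need only be a lower bound on the latent period. By \eqref{eq:cavity}, the left endpoint $d_i$ of the support of $G_i$ is also that of $O_i$, so it is identified. From now on we subtract $d_i$ from $D_i$ and $O_i$. Then $0\in\operatorname{supp}G_i$, and all onsets are observed up to $K=t_{\max}-\max_id_i$.

Let $\Phi$ be the set of bounded measurable functions on $[0,\infty]$ that vanish outside $[0,\delta)$. For $\phi\in\Phi$, put
\[
H_{ji}(u;\phi)=\E\big[\phi(W_j+D_j)\,\ind{W_j+\tau_{ji}\le u}\big].
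\]
A family of functions is \emph{complete} on an interval if no nonzero finite signed measure on that interval annihilates all of them.

\begin{assumption}[Informative early onsets]\label{as:complete}
There is a known $\bar z<K/2$ with the following property. For each $i$, there are two other members $j,k$ and times $\delta\le z\le\bar z$ and $z<z'\le K$ such that the families $\{H_{ji}(\cdot;\phi)\}_{\phi\in\Phi}$ and $\{H_{ki}(\cdot;\phi)\}_{\phi\in\Phi}$ are each complete on $(z,z']$, and one of the families vanishes on $[0,z]$.
\end{assumption}

Assumption~\ref{as:complete} says that the onset times of two early cases are informative about when they begin to expose $i$. It covers infectiousness that is timed from infection, infectiousness that is timed from onset, and intermediate models; see \citet{lehtinen2021} for this distinction.

\begin{lem}[A sufficient condition for completeness]\label{lem:complete}
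Under Assumptions~\ref{as:ind} and \ref{as:latent}, suppose that given $D_j<\infty$ we have $D_j=L+P$ and $\tau_{ji}=L+\tau^\circ$, where $L$, $P$, and $\tau^\circ$ are independent and $L$ and $P$ are nonnegative. Let $z\le K-\delta$ be the left endpoint of the support of $\tau_{ji}$ given $D_j<\infty$. Then $\{H_{ji}(\cdot;\phi)\}_\phi$ vanishes on $[0,z]$ and is complete on $(z,z+\delta]$.
\end{lem}

\subsection{Identification of time-dependent effects}

Put $K_0=K-\bar z$.

\begin{thm}[Identification with silent infections and unknown incubation]\label{thm:onset}
Let $n\ge3$ and suppose Assumptions~\ref{as:tx}, \ref{as:ind}, \ref{as:latent}, and \ref{as:complete} hold.
\begin{enumerate}
\item[(a)] The measures $G_i$ and the natural risks $\mu_i(\cdot;\x)$ are identified on $[0,K_0)$.
\item[(b)] Suppose also that every finite $D_j$ is less than $K_0$, and that $D_j$ and the $\tau_{jk}$ are mutually independent given $\ind{D_j<\infty}$. Then the $S_{0i}$ are identified on $[0,K_0)$, and so are the contact interval distributions of symptomatic and of silent infections.
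\item[(c)] Instead of the conditions in (b), let $n=3$. Suppose the study also includes pairs matching each two members of the triple, satisfying Assumptions~\ref{as:tx}, \ref{as:ind}, and \ref{as:latent} with the same laws of $W_j$ and $(D_j,\tau_{ji})$. Then all $S_{0i}$ and $S_{ji}$ are identified on $[0,K_0)$.
\end{enumerate}
In cases (b) and (c), $\mu_i(t;\x,\bh)$ and $\mu_i(t;\x,\x')$ are identified for $t<K_0$ whenever the hypotheses hold at the allocations involved.
\end{thm}

Parts (a) and (c) restrict the dependence between symptoms and infectiousness only through Assumptions~\ref{as:latent} and \ref{as:complete}. They permit transmission before onset and isolation after it. No part assumes proportional hazards or any relation between the treatment arms.

\subsection{Failure of identification in partnerships}

The third member is needed in Theorem~\ref{thm:onset}.

\begin{prop}[Singletons and pairs do not suffice]\label{prop:pairs}
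There are two models that satisfy the hypotheses of Theorem~\ref{thm:onset}(c), and that give the same law of observed onsets in singletons and in pairs under every allocation, with the following properties. In the first, vaccination has no effect on the recipient's risk of infection, and it halves the probabilities of symptoms and of each infectious contact. In the second, vaccination halves the community risk of infection and has no effect on symptoms or infectiousness.
\end{prop}

\section{Statistical estimation}

With finitely many sites, the model of Theorem~\ref{thm:binary} is finite dimensional. Suppose $N$ clusters are observed at each site under each required allocation. Let $\Theta$ be a compact set of models that satisfy the hypotheses of that theorem, and suppose it contains the truth. Choose the model in $\Theta$ whose probabilities for the reports are closest in Euclidean distance to the observed frequencies.

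\begin{prop}[Rate of estimation]\label{prop:rate}
The resulting estimates of $\pi_x$, $\omega_x$, $b_x(s)$, $q_{xy}$, and the exposure-controlled risks are consistent. If $\Cov(V_j,C_{jk})>0$ under both uniform allocations, their errors are $O_p(N^{-1/2})$.
\end{prop}

When reporting is unrelated to infectiousness, Lemma~\ref{lem:cov} shows that $\Gamma$ has a multiple zero at $b=0$. Identification still holds, but we claim no rate in that case.

\section{Discussion}

Under pairwise transmission, a trial need not observe infections in order to identify effects on infection and transmission. One imperfect binary report per person is enough if community risk varies across sites as in Theorem~\ref{thm:binary}. Onset times at one site are enough in clusters of three or more under the conditions of Theorem~\ref{thm:onset}. The first result gives a design in which the suggestion of \citet{cai2021b} about binary outcomes is correct, even when those outcomes are misclassified.

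The results have limitations. Both theorems depend on Assumption~\ref{as:ind}, and unmeasured shared exposure would be mistaken for contagion. Theorem~\ref{thm:binary} extrapolates from the observed sites to the ends of a polynomial curve. Its precision may be poor when all attack rates are low, and we have not shown that $n+3$ sites are necessary. Theorem~\ref{thm:onset} excludes immediate infectiousness. Its proof uses rare early onsets and deconvolution, and we give no estimation rate for it. We have not studied finite-sample performance. Where reliable testing of people without symptoms is possible, it would provide a useful check on the assumptions.

\appendix
\section{Proofs}

By Assumption~\ref{as:tx}, the observed law given $\X=\x$ is the law generated by the latent variables under $\x$. Tildes denote a second model with the same observed law.

\subsection{Binary reports}

Let $A_i$ consist of $i$ and all members with a directed path of contacts to $i$. This is the susceptibility set of \citet{ball2002}. Member $i$ escapes infection exactly when nobody in $A_i$ is contacted from outside. Together with \eqref{eq:cavity}, this gives
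\begin{equation}\label{eq:marg}
\Pr(Y_i=0)=\E\prod_{j\in A_i}b_{x_j}(s),\qquad
\Pr(R_i=1)=\pi_{x_i}-(\pi_{x_i}-\omega_{x_i})\Pr(Y_i=0).
\end{equation}

Under a uniform allocation, let $P(b)\in\mathbb{R}^{n+1}$ be the law of $\sum_iR_i$. Conditioning on the set of members contacted from outside shows that
\[
P(b)=Mv(b),\qquad v(b)=(1,b,\dots,b^n)^\top,
\]
for a square matrix $M$ that does not depend on the site. By exchangeability, $m(b)$ and $\E[R_1R_2]$ are fixed linear functions of $P(b)$.

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
By the Vandermonde determinant, it suffices that $M$ be invertible. The coordinates of $P(b)$ span the same space of polynomials as $\E[R_1\cdots R_k]$, $0\le k\le n$. If the marks are independent of the contacts, then
\[
\E[R_1\cdots R_k]=\E\prod_{i\le k}\{\pi-\kappa(1-Y_i)\}.
\]
Since $\kappa>0$, these span the same space as $\Pr(Y_1=\dots=Y_k=0)=\E b^{|A_1\cup\dots\cup A_k|}$, $0\le k\le n$. The $k$th polynomial is divisible by $b^k$. Its coefficient of $b^k$ is the probability that no other member contacts $\{1,\dots,k\}$, which is at least $q^{k(n-k)}>0$ by association. Hence $M$ is invertible. The second claim follows because $\det M$ is a polynomial in the stated parameters.
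\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
The claim about $m$ follows from \eqref{eq:marg}. At $b=0$ we have $R_i=V_i$, and at $b=1$ we have $R_i=N_i$. So $\Gamma$ vanishes at both points.

Put $\epsilon_i=V_i-\pi$. Then $R_i=\omega+Y_i(\kappa+\epsilon_i)+(1-Y_i)(N_i-\omega)$. The last term contributes nothing to the covariance, and $\E[Y_i\epsilon_i]=0$ by \eqref{eq:cavity}. Thus
\begin{equation}\label{eq:covsplit}
\Gamma=\kappa^2\Cov(Y_1,Y_2)+\kappa\,\E[Y_1Y_2(\epsilon_1+\epsilon_2)]+\E[Y_1Y_2\epsilon_1\epsilon_2].
\end{equation}
Let $Y_1^*,Y_2^*$ be the infection indicators after deleting all contacts made by $1$ and $2$. Let $J_{12}$ indicate a directed path from $1$ to $2$, and define $J_{21}$ likewise. Then
\[
Y_1Y_2=Y_1^*Y_2^*+Y_1^*(1-Y_2^*)J_{12}+Y_2^*(1-Y_1^*)J_{21}.
\]
The first term involves neither $\cN_1$ nor $\cN_2$. The second does not involve $\cN_2$ and is increasing in the contacts of $1$. The third is symmetric to the second. Hence the last expectation in \eqref{eq:covsplit} is zero. The middle one is nonnegative, by Assumption~\ref{as:assoc} applied conditionally on the variables outside $\cN_1$, or outside $\cN_2$.

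A union of independent associated vectors is associated \citep{esary1967}, and $b^{|A_i|}$ is decreasing in the contact indicators. Therefore
\[
\kappa^{-2}\Gamma(b)\ge\Cov(Y_1,Y_2)
=\E b^{|A_1\cup A_2|}-\E b^{|A_1|}\,\E b^{|A_2|}
\ge\E\big[b^{|A_1\cup A_2|}-b^{|A_1|+|A_2|}\big].
\]
Since $q<1$, the sets $A_1$ and $A_2$ meet with positive probability. The right side is therefore positive on $(0,1)$. It vanishes at $1$, with derivative $-\E|A_1\cap A_2|<0$. This proves positivity and $\Gamma'(1)<0$.

To first order in $b$, at most one member avoids outside contact. That member stays uninfected exactly when no other member contacts it. Hence
\begin{equation}\label{eq:first}
m(b)=\pi-\kappa q^{n-1}b+O(b^2),\qquad
\E[R_1R_2]=\pi^2-2\kappa q^{n-2}\,\E[V_2(1-C_{21})]\,b+O(b^2).
\end{equation}
The formula for $\Gamma'(0)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{Step 1: the community risks are determined up to an affine map.}
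This step is an elementary form of the classical fact that $n+3$ points determine a rational normal curve \citep{harris1992}. Fix a uniform allocation and the $n+3$ sites of Assumption~\ref{as:rank}. Their escape probabilities $b_s$ are distinct, and so are the $\tilde b_s$.

Let $\mathcal R\subset\mathbb{R}^{n+3}$ be the row space of the observed matrix with columns $P(b_s)$. It has dimension $n+1$, so
\[
\mathcal R=\{(p(b_s))_s:\deg p\le n\}=\{(p(\tilde b_s))_s:\deg p\le n\}.
\]
In particular, $\tilde b_s=u(b_s)$ for a nonconstant polynomial $u$ of degree at most $n$.

Put $\lambda_s=\prod_{t\ne s}(b_s-b_t)^{-1}$. Lagrange interpolation gives $\sum_s\lambda_sp(b_s)=0$ whenever $\deg p\le n+1$. So $(\lambda_s)_s$ and $(\lambda_sb_s)_s$ form a basis of the two-dimensional space $\mathcal R^\perp$. The same holds in the second model. Hence there are affine functions $\ell_0\ne0$ and $\ell_1$ with
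\[
\tilde\lambda_s=\lambda_s\ell_0(b_s),\qquad \tilde\lambda_s\tilde b_s=\lambda_s\ell_1(b_s).
\]
The polynomial $\ell_0u-\ell_1$ has degree at most $n+1$ and has $n+3$ zeros, so it vanishes identically. As $u$ is nonconstant, $\ell_0$ is constant and $u$ is affine. Now $\tilde P(u(b))-P(b)$ has degree at most $n$ and vanishes at every $b_s$. Thus $\tilde P\circ u=P$.

\emph{Step 2: the affine map is the identity.}
Both $m$ and $\tilde m$ are strictly decreasing on $[0,1]$, so $u$ is increasing. By Step 1, $\tilde\Gamma\circ u=\Gamma$. Lemma~\ref{lem:cov}, applied to each model, shows that $(0,1)$ and $u((0,1))$ are both connected components of $\{\tilde\Gamma>0\}$. Both contain the points $\tilde b_s$, so they coincide and $u$ is the identity.

The polynomial $P$ is therefore identified. So are $\pi=m(0)$ and $\omega=m(1)$, and inverting $m$ gives $b(s)$ at every site. Equation \eqref{eq:marg} gives the natural risks. This proves (a).

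\emph{Step 3: transmission probabilities.}
Give $i$ treatment $y$ and all other members treatment $x$, where $x=y$ is allowed. By \eqref{eq:marg},
\begin{equation}\label{eq:minority}
\Pr(Y_i=0)/b_y(s)=\E\,b_x(s)^{|A_i|-1}.
\end{equation}
The left side is identified. The right side is a polynomial in $b_x(s)$ of degree at most $n-1$, and it is known at more than $n$ points. Its constant term is $\Pr(A_i=\{i\})=q_{xy}^{\,n-1}$, which identifies $q_{xy}$. Under a uniform allocation, \eqref{eq:first} then identifies $\E[V_2(1-C_{21})]$, and hence the law of $(V_j,C_{jk})$.

\emph{Step 4: joint laws of contacts.}
For $j\notin E$, let $q_j(E)$ be the probability that $j$ contacts nobody in $E$. For $i\in E$, let $c_i(E)$ be the probability that every member of $E$ has a path to $i$ within $E$. By independence of natural histories,
\begin{equation}\label{eq:anc}
\Pr(A_i=E)=c_i(E)\prod_{j\notin E}q_j(E).
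\end{equation}
We have $c_i(E)>0$, since every other member of $E$ may contact $i$ directly. By inclusion--exclusion, $c_i(E)$ is determined by probabilities $q_k(E')$ with $|E'|<|E|$.

Under a uniform allocation, the coefficients of \eqref{eq:minority} and exchangeability give every $\Pr(A_i=E)$. All factors in the product in \eqref{eq:anc} are equal. Induction on $|E|$ therefore identifies every $q_j(E)$, which completes (b).

The standardized risks are determined by the $b_x(s)$ and the joint laws of contacts among the $n-1$ members other than $i$. If $n\le3$, or if each member's contacts are independent, the $q_{xy}$ determine these laws. Under the last condition of (c), divide the first identity in \eqref{eq:marg} by $b_{x_i}(s)$. Linear independence identifies the coefficient of each monomial, and exchangeability gives every $\Pr(A_i=E)$ under every allocation. For given treatments in $E$ and a given $y$, choose the allocation that gives treatment $y$ to everyone outside $E$. Then \eqref{eq:anc} and induction on $|E|$ identify $q_j(E)$ for $x_j=y$. This proves (c).
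\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aon}]
Regard an immune member as susceptible to an infection that makes no contacts and is reported with probability $\omega_x$. The law of the reports is unchanged. The new model satisfies Assumptions~\ref{as:tx}--\ref{as:site}, with sensitivity $\rho_x\pi_x+(1-\rho_x)\omega_x$ and contact probabilities $\rho_x(1-q_{xy})$. Its marks and contacts can be written as increasing functions of the susceptibility indicator and other independent variables, so Assumption~\ref{as:assoc} holds.

Theorem~\ref{thm:binary} identifies the new parameters. It also identifies the probability $\rho_x(1-q_{xx})^2$ of contacting two given members under a uniform allocation. Together with $\rho_x(1-q_{xx})$, this gives $\rho_x$ and then the other parameters.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
The fitted probabilities are within $O_p(N^{-1/2})$ of the true ones. Compactness, continuity, and Theorem~\ref{thm:binary} give consistency.

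For the rate, fix a uniform allocation. We claim that the error in $(M,(b_s)_s)$ is locally bounded by a constant times the error in the observed probabilities. If not, there is a sequence of models in $\Theta$ along which the first error tends to zero and the ratio of the second to the first tends to zero. Normalize the parameter differences and pass to a subsequence. This gives a nonzero direction $(\dot M,(\dot b_s)_s)$ with
\[
\dot Mv(b_s)+\dot b_sMv'(b_s)=0\quad\text{for all }s.
\]
The corresponding derivative of $\Gamma$ satisfies $\dot\Gamma(0)=\dot\Gamma(1)=0$, because $\Gamma$ vanishes at these points in every model.

Let $u_0(b),\dots,u_n(b)$ be the coordinates of $-M^{-1}\dot Mv(b)$, which are polynomials of degree at most $n$. Then $u_0(b_s)=0$, and $u_k(b_s)=kb_s^{k-1}\dot b_s$ for $k\ge1$. Since there are $n+3$ distinct points, $u_0=0$ and $u_{k+1}/(k+1)=bu_k/k$ identically for $1\le k<n$. So $u_k=kb^{k-1}u_1$, and the case $k=n$ shows that $u_1$ is affine.

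It follows that $\dot Mv=-u_1P'$, and hence $\dot\Gamma=-u_1\Gamma'$. By Lemma~\ref{lem:cov} and the covariance hypothesis, $\Gamma'$ is nonzero at $0$ and $1$. Thus $u_1=0$ and the direction is zero, a contradiction.

Finally, $\pi$ and $\omega$ are linear in $M$. Interpolation in \eqref{eq:minority} expresses $q_{xy}>0$ as a locally smooth function of these parameters and the observed probabilities.
\end{proof}

\subsection{Onset times}

We use the convolution theorem of \citet{titchmarsh1926} in the following form. If $\alpha$ and $\beta$ are finite signed measures on $[0,a)$, with $0\in\operatorname{supp}\alpha$ and $\alpha*\beta=0$ on $[0,a)$, then $\beta=0$. We call its use \emph{deconvolution}. In several variables, we apply it to distribution functions one coordinate at a time.

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
After the shift of $D_j$, we may take the supports of $L$ and $P$ to begin at $0$ and that of $\tau^\circ$ to begin at $z$. The family clearly vanishes on $[0,z]$.

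Suppose a measure $\beta$ on $(z,z+\delta]$ annihilates it. Put $\psi(s)=\int\Pr(s+\tau^\circ\le u)\,\beta(\dd u)$, and let $e$ be the density of $W_j+L$, which is positive on $(0,\delta)$. The convolution of $\psi e$ with the law of $P$ vanishes on $[0,\delta)$. So $\psi=0$ almost everywhere there.

Let $\check\beta$ be the image of $\beta$ under $u\mapsto z+\delta-u$. Then $t\mapsto\psi(\delta-t)$ is the convolution of $\check\beta$ with the distribution function of $\tau^\circ-z$. Deconvolution gives $\check\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onset}(a)]
Fix $i$, and let $j,k,z,z'$ be as in Assumption~\ref{as:complete}.

\emph{Step 1: comparing two incubation laws.}
We have $\Pr(T_i>t)=\E\prod_lS_{0l}(t-\xi_{li})$. So $T_i$ has density
\[
f(t)=\sum_l\E\Big[a_l(t-\xi_{li})\prod_{l'\ne l}S_{0l'}(t-\xi_{l'i})\Big],
\]
where $a_l=0$ on $(-\infty,0)$. Each integrand has uniformly bounded variation on $[0,K]$ and can jump only at $t=\xi_{li}$. For $l\ne i$, the variable $\xi_{li}$ has no finite atom, because each simple path length is a sum of independent variables with that property. Hence $f(t)=\lambda([0,t])$, where $\lambda$ is an atom $a_i(0)>0$ at zero plus an atomless signed measure.

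Such a measure has a convolution inverse of the same form on $[0,K)$. Indeed, the Neumann series converges in total variation weighted by $e^{-\gamma t}$ for large $\gamma$.

By \eqref{eq:cavity}, $O_i$ has density $G_i*f$. Equality of observed laws gives $G_i*\lambda=\tilde G_i*\tilde\lambda$. Therefore
\begin{equation}\label{eq:k}
G_i=c\,\tilde G_i+\tilde G_i*r\quad\text{on }[0,K),
\end{equation}
with $c>0$ and $r$ an atomless signed measure. We show that $r=0$ on $[0,K-z)$ and that $c=1$.

\emph{Step 2: early cases.}
Nobody is infected from within the cluster before time $\delta$. Thus $O_l<\delta$ if and only if $W_l+D_l<\delta$, and then $T_l=W_l$. For $\phi_l\in\Phi$, put
\[
v_l=\E\phi_l(W_l+D_l)=\E\phi_l(O_l),\qquad U_l(u)=v_l-H_{li}(u;\phi_l).
\]
If all members other than $i$ have onset before $\delta$, then $T_i=\min\{W_i,\min_l(W_l+\tau_{li})\}$. Assumption~\ref{as:ind} gives
\begin{equation}\label{eq:early}
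\E\Big[\ind{O_i\le t}\prod_{l\ne i}\phi_l(O_l)\Big]=(G_i*F)(t),\qquad
F(u)=\prod_{l\ne i}v_l-S_{0i}(u)\prod_{l\ne i}U_l(u).
\end{equation}
The function $F$ is continuous and $F(0)=0$. Substituting \eqref{eq:k} and deconvolving $\tilde G_i$ yields
\begin{equation}\label{eq:F}
\tilde F=cF+r*F\quad\text{on }[0,K).
\end{equation}

Set $\phi_l=\mathbf{1}_{[0,\delta)}$ for $l\notin\{i,j,k\}$. The function $g(u)=S_{0i}(u)\prod_{l\notin\{i,j,k\}}U_l(u)$ is then continuous and positive on $[0,K]$, by Assumption~\ref{as:latent}. For fixed $t$, both $F(t)$ and $\tilde F(t)$ are bilinear forms in $(\phi_j,\phi_k)$ of rank at most two. In the expansion of $F(u)$, every term except $-g(u)H_{ji}(u;\phi_j)H_{ki}(u;\phi_k)$ contains a factor $v_j$ or $v_k$. Those terms contribute rank at most two to $(r*F)(t)$. By \eqref{eq:F}, the form
\begin{equation}\label{eq:form}
(\phi_j,\phi_k)\longmapsto\int_{[0,t]}g(t-s)H_{ji}(t-s;\phi_j)H_{ki}(t-s;\phi_k)\,r(\dd s)
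\end{equation}
has finite rank for every $t<K$.

\emph{Step 3: $r$ vanishes.}
Suppose $a=\inf\operatorname{supp}r<K-z$. Choose $t$ with $a+z<t<\min(a+z',K)$. Since $H_{ji}H_{ki}$ vanishes on $[0,z]$, the form \eqref{eq:form} equals $\int H_{ji}H_{ki}\,\dd w$ for a nonzero atomless signed measure $w$ on $(z,z']$.

The functions $\phi_j$ in the left kernel of this form make up a subspace of finite codimension. For each of them, completeness for $k$ gives $H_{ji}(\cdot;\phi_j)=0$ almost everywhere with respect to $|w|$. So the family for $j$ has finite-dimensional image in $L^\infty(|w|)$. But $L^1(|w|)$ is infinite dimensional. Hence some nonzero $h\in L^1(|w|)$ gives a measure $h|w|$ that annihilates the family for $j$. This contradicts completeness for $j$, so $r=0$ on $[0,K-z)$.

\emph{Step 4: $c=1$.}
The $v_l$ are observed, so they agree in the two models. For $t<K-z$, equation \eqref{eq:F} now reads
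\begin{equation}\label{eq:scale}
\tilde S_{0i}(t)\prod_{l\ne i}\tilde U_l(t)=(1-c)\prod_{l\ne i}v_l+c\,S_{0i}(t)\prod_{l\ne i}U_l(t).
\end{equation}
The left side has rank at most one in $(\phi_j,\phi_k)$.

The functional $H_{ji}(t;\cdot)$ is a multiple of the nonzero functional $v_j$ for at most one $t\in(z,z']$. Otherwise a nontrivial combination of two point masses would annihilate the family. The same holds for $k$. Since $2z<K$, we can choose $t\in(z,\min(z',K-z))$ at which $v_j,U_j(t)$ are linearly independent and so are $v_k,U_k(t)$. At this $t$, the right side of \eqref{eq:scale} has rank two unless $c=1$.

Thus $G_i=\tilde G_i$ on $[0,K_0)$. Deconvolving $G_i$ from the law of $O_i$ gives the natural risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onset}(b)]
For a set $E$ of members, let $\nu_E$ be the law of $(T_l)_{l\in E}$ given that $D_l<\infty$ for all $l\in E$. By the independence hypothesis, the law of $(O_l)_{l\in E}$ on finite times is $(\bigotimes_{l\in E}G_l)*\nu_E$. Part (a) and deconvolution identify every $\nu_E$ on $[0,K_0)^E$.

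On $[0,\delta)$, the measure $\nu_{\{i\}}$ has density $a_i$. Let $I$ be a half-open interval of length at most $\delta$. All $T_l$ lie in $I$ if and only if all $W_l$ do, and then $T_l=W_l$ for every $l$. So $\nu_{\{1,\dots,n\}}$ has density $\prod_la_l(t_l)$ on $I^n$. The densities are positive, so overlapping intervals determine each $a_i$ on $[0,K_0)$.

Let $S^{\mathrm{sym}}_{ji}$ be the survival function of $\tau_{ji}$ given $D_j<\infty$. Under $\nu_{\{1,\dots,n\}}$, condition on $T_l=s_l\in[0,\delta)$ for all $l\ne i$. The conditional probability of $T_i>t$ is identified for $t<K_0$ and equals
\[
S_{0i}(t)\prod_{l\ne i}S^{\mathrm{sym}}_{li}(t-s_l).
\]
This expression is positive and continuous in the $s_l$. Varying $s_j$ alone identifies $S^{\mathrm{sym}}_{ji}(t-s)/S^{\mathrm{sym}}_{ji}(t)$ for $s<\delta$. Since $S^{\mathrm{sym}}_{ji}=1$ on $(-\infty,\delta]$, iteration identifies $S^{\mathrm{sym}}_{ji}$ on $[0,K_0)$.

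Next take $E=\{1,\dots,n\}\setminus\{j\}$, and condition on $T_l=s_l<\delta$ for $l\notin\{i,j\}$. If $i$ cannot transmit, the infection time of $j$ has the known distribution function
\[
F_j(u)=1-S_{0j}(u)\prod_{l\notin\{i,j\}}S^{\mathrm{sym}}_{lj}(u-s_l),
\]
whose support begins at zero. The conditional probability of $T_i>t$ is
\[
S_{0i}(t)\prod_{l\notin\{i,j\}}S^{\mathrm{sym}}_{li}(t-s_l)\,
\Big[1-\int\{1-S_{ji}(t-u)\}\,\dd F_j(u)\Big].
\]
Deconvolution identifies $S_{ji}$ on $[0,K_0)$.

Finally, $\Pr(D_j<\infty)=G_j([0,K_0))$ is identified. If it is less than one, subtracting the symptomatic component from $S_{ji}$ gives the survival function for silent infections. By conditional independence, these functions determine the joint law of the contact intervals up to $K_0$. That law and the $S_{0i}$ determine all three risks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onset}(c)]
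Part (a) identifies each $G_i$ from the triple. Equation \eqref{eq:early} also holds in the pairs. Taking $\phi_l=\mathbf{1}_{[0,\delta)}$ and deconvolving identifies the positive functions $S_{0i}U_j$, $S_{0i}U_k$, and $S_{0i}U_jU_k$. The product of the first two divided by the third is $S_{0i}$.

In the pair $\{i,j\}$, the law of $O_i$ identifies
\[
\Pr(T_i>t)=S_{0i}(t)\big[1-\{a_j*(1-S_{ji})\}(t)\big].
\]
Deconvolving $a_j$ gives $S_{ji}$. When $i$ cannot transmit, the infection times of $j$ and $k$ depend only on the independent variables $W_j,W_k,\tau_{jk},\tau_{kj}$. Hence $G^*_{(i)}$ is identified up to $K_0$ as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Take $t_{\max}=1$, $\delta=\bar z=1/4$, $\theta_x=2^{-x}$, and a small $\varepsilon>0$. Any mass not specified below is placed at infinity.

In the first model, $W_j$ has density $\varepsilon$ on $[0,1]$. With probability $1-\theta_{x_j}$, both $D_j$ and all $\tau_{jk}$ are infinite. Otherwise they are independent, with density $1/4$ on $[0,1]$ for $D_j$ and on $[\delta,1]$ for each $\tau_{jk}$.

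For $d\le1$ and $u\le1$, put $A(d)=d_+/4$ and $B(u)=(u-\delta)_+/4$, and set $A(\infty)=1$. Define
\[
I(d,u)=\int_0^\infty A(d-s)B(u-s)\,\dd s,\qquad
g_y(u)=\frac{\theta_y(1-\varepsilon u)}{1-\varepsilon\theta_yu}.
\]
Let $J(o,u)=\Pr(W_j+D_j\le o,\ W_j+\tau_{ji}\le u)$, for $o\in[0,1]\cup\{\infty\}$ and $u\le1$. In the first model, $J=\varepsilon\theta_{x_j}I$.

In the second model, $W_j$ has density $\varepsilon\theta_{x_j}$ on $[0,1]$, and $D_j$ has density $1/4$ there. For a recipient with treatment $y$, set
\[
\Pr(D_j\le d,\ \tau_{ji}\le u)=(\partial_d+\partial_u)(g_yI)=g_y(u)A(d)B(u)+g_y'(u)I(d,u),
\]
with $\partial_d=0$ at $d=\infty$. Let the contact intervals be independent given $D_j$.

We check that this defines a probability law. We have $g_y=\theta_y+O(\varepsilon)$ and $g_y',g_y''=O(\varepsilon)$. So $(D_j,\tau_{ji})$ has density $\theta_y/16+O(\varepsilon)$ on $[0,1]\times[\delta,1]$, and $\tau_{ji}$ has marginal density $\theta_y/4+O(\varepsilon)$. For small $\varepsilon$, the remaining densities and mass, where one or both coordinates are infinite, are positive. Integrating along the diagonal gives $\tilde J=g_yJ$.

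Assumptions~\ref{as:ind} and \ref{as:latent} hold in both models. Lemma~\ref{lem:complete} gives Assumption~\ref{as:complete} for the first, and multiplication by the positive function $g_y$ preserves it. The stated vaccine effects follow from the construction and \eqref{eq:cavity}.

It remains to compare the observed laws. Let $O_j^*=W_j+D_j$. In both models $\Pr(O_j^*\le o)=\varepsilon\theta_{x_j}o^2/8$ for $o\le1$, which settles singletons. In a pair, at most one $O_j$ differs from $O_j^*$. Therefore, for $o_1,o_2\in[0,1]\cup\{\infty\}$,
\[
\Pr(O_1\le o_1,O_2\le o_2)=\prod_{j=1}^2\Pr(O_j^*\le o_j)
+\sum_{(j,i)\in\{(1,2),(2,1)\}}\ind{o_i<\infty}\int_0^{o_i}\eta_i\,S_{0i}(u)\,J(o_j,u)\,\dd u,
\]
where $\eta_i$ is the constant density of $D_i$ and $J$ refers to the ordered pair $(j,i)$. With $y=x_i$, the integrand is $\tfrac14\theta_y(1-\varepsilon u)J$ in the first model and $\tfrac14(1-\varepsilon\theta_yu)g_yJ$ in the second. These are equal.
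\end{proof}

\end{document}
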